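# How Many Stages Does SAM Need? Tight Bounds for Balancing Head and Tail Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is adapted to long-tailed data by giving classes separate radii, separate normalizations or separate training stages. We determine what these devices achieve when classes have disjoint parameters and are trained by full-batch updates with a tiny noise floor. Classes that divide by the same gradient norm compete, and the losers receive almost no regularization. At imbalance factor $N$, every constant pair of small radii with a shared denominator needs $\Omega(N^4)$ steps to move both head and tail along their minima. Radii that let the tail move also trap it at saddle points. With one prototype per class, two stages flatten both classes in $\widetilde O(N)$ steps. For any number of such classes, we find the optimal worst-case time with $S$ stages and $m$ denominators. Up to logarithms it is
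$$N^{1/(1-(3/4)^{mS})}.$$
Finally, weighting the ascent step by inverse *squared* class frequencies attains $\widetilde O(N)$ in one stage.

## 1 Introduction

When a few classes supply most of the training data, they also supply most of the gradient. SAM (Foret et al. 2021) inherits this imbalance, because it measures sharpness along that gradient.

Several variants try to correct this. ImbSAM (Zhou et al. 2023a) perturbs only the tail, and CC-SAM (Zhou et al. 2023b) computes one perturbation per class. Lyu et al. (2024) argue that a single objective can hardly serve head and tail together. Their SSE-SAM first perturbs both, with a common denominator, and then sets the head radius to zero. It performs well, but their analysis does not show that the second stage is needed.

This leaves a basic question. *Can well-tuned constant radii do whatever a staged schedule does, and if not, how much is each further stage worth?*

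Our answer rests on one mechanism. Near a minimum, SAM lowers sharpness by oscillating. A class of frequency $\pi_k$ and radius $\rho_k$ can sustain an oscillation only if the denominator is at most of order $\rho_k\pi_k^2$. The class with the largest such value holds the denominator at its own level, and the oscillations of weaker classes die out. To share a denominator, frequent classes must therefore use tiny radii, which makes them flatten slowly. Staging removes this conflict.

The contributions are as follows.

- **One stage is insufficient.** For general smooth head and tail losses, we prove an $\Omega(N^4)$ barrier for all small constant radii, and a conflict between flattening the tail and letting it escape saddles (Thm. 1).
- **The value of each stage.** We prove matching upper and lower bounds in terms of the class frequencies, the number of stages and the number of denominators (Thms. 2 and 3). The lower bound covers adaptive schedules.
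- **A one-stage remedy.** Inverse-square weights in the ascent step reach the best rate available to any number of stages (Thm. 6).

## 2 Related Work

### 2.1 Long-tail Learning

Class-dependent margins and logit shifts are standard corrections for imbalance (Cao et al. 2019; Menon et al. 2021). Rangwani et al. (2022) connected tail performance to class-wise curvature. Recent methods weight class sharpness (Li et al. 2025), perturb groups of classes separately (Chen et al. 2026), or adapt the sampling distribution (Deng and Pang 2026). They are motivated mainly by generalization bounds. We know of no earlier lower bound over all radii, or tradeoff between stages and training time.

### 2.2 Smoothness Regularization Methods

Two works are closest to ours. Bartlett, Long and Bousquet (2023) prove that SAM oscillates along the top eigenvector of a quadratic, and our potential function adapts theirs. Wen, Ma and Li (2022) prove that full-batch SAM lowers the top Hessian eigenvalue along a manifold of minima. Like them, we use the projection technique of Li, Wang and Arora (2022).

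These results concern one radius and a fixed loss. We need estimates that remain uniform when curvatures differ by powers of $N$. Related analyses treat reweighted ascent directions (Luo et al. 2025) and the order in which features are amplified (Moon, Si and Yun 2026). Our optimal frequency bands resemble the grids of batched bandits (Perchet et al. 2016).

### 2.3 Escaping Saddle Points

Random perturbations let gradient descent escape strict saddles (Jin et al. 2017), whereas saddles can attract SAM (Kim et al. 2023; Compagnoni et al. 2023). Thm. 1(3) is a class-wise form of this known attraction. What is new is its incompatibility with flattening the tail.

### 2.4 Notation

Norms are Euclidean, and a superscript $+$ denotes the next iterate. We let $N\to\infty$ with the class losses, their number $K$, and the learning rate fixed. Constants $c,C$ may depend on all fixed data, but never on $N$ or the radii. "With high probability" means with probability $1-o(1)$.

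## 3 Preliminary

### 3.1 Class-wise SAM

Class $k$ has its own parameters $w_k$, and
$$\mathcal L(w)=\sum_{k=1}^K\pi_k\ell_k(w_k),\qquad 1=\pi_1\ge\dots\ge\pi_K=1/N .$$
A *stage* fixes radii $\rho_k\ge0$ and a partition of the classes into groups. It repeats the update
$$w_k^+=w_k-\eta\pi_k\nabla\ell_k(w_k+\epsilon_k)+\sigma\zeta_k,\qquad \epsilon_k=\rho_k\frac{\pi_k\nabla\ell_k(w_k)}{G}. \tag{1}$$
Here $G^2=\sum_j\pi_j^2\|\nabla\ell_j(w_j)\|^2$, summed over the group of $k$, and $\epsilon_k=0$ if $G=0$. Note that $\|\epsilon_k\|\le\rho_k$.

The vectors $\zeta_k$ are independent and uniform in the unit ball. We take $\sigma=N^{-q}$ for any fixed $q\ge40$ and consider times $t\le N^{q/4}$. This noise floor prevents a class from staying exactly at a minimum. Arora, Li and Panigrahi (2022) use noise for a similar purpose.

An *$(m,S)$-schedule* has at most $S$ stages, each with at most $m$ groups.

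- SAM is a $(1,1)$-schedule with equal radii.
- ImbSAM is a $(2,1)$-schedule with head radius zero.
- SSE-SAM, as given in its pseudo-code, is a $(1,2)$-schedule.

### 3.2 Measuring Class-wise Sharpness

We use two kinds of landscapes.

**Assumption A (general minima).** The loss $\ell_k\ge0$ is smooth, and its zero set $\Gamma_k$ is a compact manifold. On $\Gamma_k$, the Hessian is positive definite in the normal directions, with eigenvalues at most $1/(4\eta)$.

**Assumption B (one prototype per class).** We have $\ell_k=f_k^2/2$, where $f_k$ is the residual of a smooth model. Put $\Gamma_k=\{f_k=0\}$ and $\lambda_k=\|\nabla f_k\|^2$. There are a target $\Lambda_k>0$ and a ceiling $\bar\Lambda_k\in(\Lambda_k,1/(4\eta)]$ such that:

- $\Gamma_k\cap\{\lambda_k\le\bar\Lambda_k\}$ is compact, and $\lambda_k>0$ on it;
- the restriction of $\lambda_k$ to $\Gamma_k$ has no critical value in $[\Lambda_k,\bar\Lambda_k]$;
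- $w_k$ starts on $\Gamma_k$ with $\lambda_k<\bar\Lambda_k$.

On $\Gamma_k$, the function $\lambda_k$ is the top Hessian eigenvalue of $\ell_k$. Fix $\xi\in(0,1/2]$. We call $w$ **balanced** if $|f_k|\le\xi$ and $\lambda_k\le(1+\xi)\Lambda_k$ for every class. Thus we study the phase after interpolation, in which SAM selects among minima.

### 3.3 Roadmap

Sec. 4 treats one stage, Sec. 5 treats several, and Sec. 6 gives the weighted method. All proofs are in App. B.

## 4 Analysis of Single-Stage SAM

Consider a head of frequency $1$ and a tail of frequency $1/N$.

**Theorem 1.** *Let both losses satisfy Assumption A, and let the head start at zero loss. There are constants $c_*\ge\bar\rho>0$ such that, for every $(1,1)$-schedule with radii at most $\bar\rho$, the following hold with high probability for all $t\le N^{q/4}$.*

1. *If $\rho_{\rm head}\ge N^{-5}$ and $\rho_{\rm tail}\le c_*N^2\rho_{\rm head}$, a tail started at zero loss stays within $C\log^2N/N$ of its start.*
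2. *The head stays within $C(\rho_{\rm head}+t\rho_{\rm head}^2)+o(1)$ of its start.*
3. *If $\rho_{\rm tail}\ge N^{-3}$ and $\rho_{\rm head}\le c_*\rho_{\rm tail}/N$, a tail started at a critical point with invertible Hessian stays within $C\rho_{\rm tail}/N$ of it.*

### 4.1 Limitation: Head and Tail Compete for the Denominator

If $\rho_{\rm head}\ge N^{-2}$, part (1) freezes the tail whatever its radius. Otherwise, part (2) shows that the head needs $\Omega(N^4)$ steps to move a fixed distance. Hence **every single stage with a shared denominator needs $\Omega(N^4)$ steps to move both classes a fixed distance.** Ordinary SAM leaves the tail frozen for the whole horizon.

### 4.2 Limitation: Radii That Flatten the Tail Also Trap It

For large $N$, every pair of radii with $\rho_{\rm tail}\ge N^{-3}$ satisfies the hypothesis of (1) or of (3). The tail is therefore frozen at minima or trapped at nondegenerate saddles.

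The second stage of SSE-SAM falls under (3). In this model its benefit comes from flattening a tail that has already escaped, which differs from the explanation of Lyu et al. (2024).

## 5 Analysis of Stage-Wise SAM

For a partition of the classes into at most $R$ bands $P$, the relevant cost is
$$T_R(\pi)=\min_{\text{partitions}}\ \max_{P}\ \frac{(\max_{k\in P}\pi_k)^3}{(\min_{k\in P}\pi_k)^4}.$$
In particular, $T_1=N^4$ and $T_K=N$.

### 5.1 Advantage: Each Stage Flattens a Band of Frequencies

Put $R=mS$ and $\hat\rho=\log^{-3}N$. Assign each band $P$ of an optimal partition to its own group in one of the stages. In that stage use
$$\rho_k=\hat\rho\,\Big(\min_{j\in P}\pi_j\Big)^2\,\frac{2-\eta\pi_k\Lambda_k}{\eta\pi_k^2\Lambda_k^2}\qquad(k\in P). \tag{2}$$
Classes assigned to other stages have radius zero and may join any group.

**Theorem 2.** *Under Assumption B, this $(m,S)$-schedule reaches a balanced point in $O(T_{mS}(\pi)\log^8N)$ steps with high probability.*

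### 5.2 Limitation: No Schedule Is Faster

**Theorem 3.** *Let $\pi_k=N^{-\beta_k}$ with fixed $0=\beta_1<\dots<\beta_K=1$, and let $\eta\le1/12$. Give every class the residual $f(x,p)=x\sqrt{1+p^2}$, the start $(0,1)$ and the target $1.1$. There are $\bar\rho,c>0$ such that, with high probability, any given $(m,S)$-schedule with radii at most $\bar\rho$ needs at least $c\,T_{mS}(\pi)$ steps to reach a balanced point.*

*This holds even if its radii, groups and switching times are chosen from the observed trajectory.*

This instance satisfies Assumption B with ceiling $3$. So $T_{mS}(\pi)$ is the optimal time in the worst case over landscapes, up to logarithms. Stages and denominators matter only through their product.

**Corollary 4.** *Let $\alpha_R=1/(1-(3/4)^R)$. Every frequency profile has $T_R\le N^{\alpha_R}$, and some profile with $R+1$ classes attains equality. The exponential profile $\pi_k=N^{-(k-1)/(K-1)}$ has $T_R\ge N^{\alpha_R-3/(K-1)}$.*

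| $R=mS$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\alpha_R$ | $4$ | $16/7$ | $64/37$ | $256/175$ | $\approx1.06$ |

The exponential profile is the one used to construct CIFAR-100-LT, so that profile is close to the worst case.

**Corollary 5.** *Let a head and a tail satisfy Assumptions A and B, and let each start with $\lambda_k>(1+\xi)\Lambda_k$. With high probability, any $(1,1)$-schedule with radii at most $\bar\rho$ needs $\Omega(N^4)$ steps to balance them. SSE-SAM with both radii $\hat\rho$ and suitable stage lengths needs $O(N\log^8N)$ steps.*

**Remark (test error).** The gap can show up in accuracy. Give each class its own core feature of size $1$ and spurious feature of size $2$. A diagonal linear network has correct-class score $v_1^2+2v_2^2$ and residual $f=v_1^2+2v_2^2-1$. On its minima, $\lambda=4+8v_2^2$.

Suppose the spurious feature changes sign on half of the test examples. Their score is $1-4v_2^2$, which is positive exactly when $\lambda<6$. Start at $\lambda=7$, with $\Lambda=5$, $\xi=0.1$ and $\eta\le1/32$. The single-stage schedules above keep balanced test error at least $1/4$ for $\Omega(N^4)$ steps. SSE-SAM reaches zero error in $\widetilde O(N)$ steps.

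## 6 Inverse-Square SAM

The lower bound arises because $\rho_k$ controls both the competitive strength of a class and its flattening speed. Weights in the ascent direction separate these roles. Define
$$\mathcal L_\nu=\sum_k\nu_k\pi_k\ell_k,\qquad \nu_k=\frac{2-\eta\pi_k\Lambda_k}{\pi_k^2\Lambda_k^2},$$
and update by
$$w^+=w-\eta\nabla\mathcal L\Big(w+\hat\rho\,\frac{\nabla\mathcal L_\nu(w)}{\|\nabla\mathcal L_\nu(w)\|}\Big)+\sigma\zeta .$$

**Theorem 6.** *Under Assumption B, this update reaches a balanced point in $O(N\log^8N)$ steps with high probability.*

The method uses two gradient evaluations per step, as SAM does, and leaves the descent loss unweighted. Reweighted ascent is an existing idea (Li et al. 2025; Luo et al. 2025). The new points are the exponent $-2$ and the guarantee.

## 7 Conclusion

For classes with disjoint parameters, staging has a benefit that constant radii cannot reproduce under a shared, unweighted denominator. For a head and a tail, it lowers the balancing time from $N^4$ to nearly $N$. For many classes, the worst-case exponent is $1/(1-(3/4)^{mS})$. The cost comes from competition for the denominator, and inverse-square ascent weights remove it.

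## Appendix A: Limitations

- We do not analyze a shared trainable backbone, mini-batches or momentum, and we report no experiments.
- The upper bounds use one prototype per class and attainable sharpness targets. Thm. 1 allows Hessians of any rank.
- Thm. 3 is a worst-case statement, and particular landscapes may be easier.
- The lower bounds concern update (1), including its noise floor. They do not cover reweighting of the descent loss or class-wise learning rates.

## Appendix B: Omitted Proofs

### B.1 Two Lemmas

Put $W=\lceil\log^2N\rceil$. The first lemma says that an unstable class cannot remain dormant.

**Lemma 7.** *There is an event of probability $1-o(1)$ on which the following holds for every fixed $c_1>0$, all large $N$, and every class that stays in a small fixed neighborhood of a compact part of $\Gamma_k$. Suppose that, on a time interval, the noiseless part of step $t$ multiplies $y_t=\|\nabla\ell_k\|$ by at least $\mu_t$, where*
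$$\mu_t\ge c_1,\qquad \mu_t\mu_{t+1}\ge1+c_1 .$$
*Then the interval has fewer than $2W$ steps.*

*Proof.* Let $g$ and $H$ be the gradient and Hessian just before noise is added. Let $e=g/\|g\|$, or a top eigenvector of $H$ if $g=0$. Near $\Gamma_k$ we have $\|He\|\ge c$. After the noise, the gradient norm is at least
$$\|g\|+\sigma\langle He,\zeta\rangle-C\sigma^2.$$
So, with conditional probability at least $c$, the noise increases it by at least $c\sigma$. Call such a step a push.

Let $n_0=\lceil\sqrt{\log\log N}\rceil$. A block of $n_0$ steps consists entirely of pushes with conditional probability at least $c^{n_0}\ge(\log N)^{-1/2}$. By a union bound, with high probability every window of $W$ steps contains such a block, for every class.

During this block, $y_{t+2}\ge y_t+c\sigma$, so $y$ reaches $cn_0\sigma$. From then on,
$$y_{t+2}\ge(1+c_1)(y_t-C\sigma/c_1)-C\sigma\ge(1+c_1/2)y_t$$
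along every second step. Since $y$ is bounded, this lasts only $O(\log N)$ steps. ∎

We work on this event from now on.

The second lemma concerns the leading-order dynamics. For $z\ne0$, put $G=\|z\|$ and $u=z/G$, and let
$$z_k^+=(1-a_k)z_k-(2-a_k)\theta_ku_k,\qquad 0\le a_k\le\tfrac14,\quad\theta_k\ge0. \tag{3}$$
Fix a set $A$ of coordinates with $\theta_k>0$. Define
$$E_k(y)=\begin{cases}y^2/(2\theta_k),&k\in A\text{ or }|y|<2\theta_k,\\ 2|y|-2\theta_k,&\text{otherwise,}\end{cases}\qquad \Phi(z)=\|z\|-\sum_kE_k(z_k).$$
The linear branch handles classes with tiny or zero radius. Put $y_k=-\operatorname{sign}(z_k)z_k^+$ on $A$ and $y_k=|z_k^+|$ off $A$. Define
$$B=\|z^+\|-\sum_k|u_k|y_k,\qquad D=\sum_{k\in A}a_k(2-a_k)\frac{u_k^2(\theta_k-G)^2}{2\theta_k}.$$
Both are nonnegative, the first by Cauchy–Schwarz.

**Lemma 8.**

*(a) $\Phi(z^+)\ge\Phi(z)+B+D$.*

*(b) If $\theta_k\ge1$ on $A$, $\sum_{k\notin A}|z_k|\le\min\{1/32,G/8\}$ and $\Phi(z)\le1/8$, then $D\ge\frac14\min_{k\in A}a_k$.*

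*Proof.* (a) Let $\psi_k(y)=|u_k|y-E_k(y)$. Then $\Phi(z)=\sum_k\psi_k(|z_k|)$ and $\Phi(z^+)=B+\sum_k\psi_k(y_k)$.

For $k\in A$, we have $y_k-\theta_k|u_k|=(1-a_k)|u_k|(\theta_k-G)$. Completing the square shows that $\psi_k(y_k)-\psi_k(|z_k|)$ equals the $k$th term of $D$.

For $k\notin A$ with $|z_k|<2\theta_k$, we also have $|z_k^+|\le2\theta_k$. The same calculation applies, and taking the absolute value only increases $\psi_k$.

In the remaining case, $0\le y_k\le|z_k|$. Since $\psi_k$ is concave and $\psi_k(|z_k|)\le0=\psi_k(0)$, we get $\psi_k(y_k)\ge\psi_k(|z_k|)$.

(b) We have $\sum_Au_k^2\ge63/64$ and $\sum_{k\notin A}E_k\le1/16$. Hence
$$\sum_A\frac{u_k^2(\theta_k-G)^2}{2\theta_k}\ge\frac{63}{128}-\Big(G-\sum_AE_k\Big)\ge\frac{63}{128}-\frac3{16}>\frac14.\qquad∎$$

We also use stability under errors. Suppose $z_k$ and $e_k$ are $O(\theta_k)$ on $A$. Adding $e$ to $z^+$ and multiplying each $\theta_k$ by $1+\delta_k$, with $|\delta_k|\le1/2$, changes $\Phi(z^+)$ by
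$$O\Big(\sum_k\big(|e_k|+|\delta_k||z_k^+|\big)\Big). \tag{4}$$
Indeed, on these ranges $E_k$ has bounded slope and $|\partial E_k/\partial\log\theta_k|=O(|y|)$.

### B.2 Proof of Thm. 1

**One step near a minimum.** For either class, let $g=\nabla\ell(w)$, let $H$ be the Hessian at the nearest point of $\Gamma$, and put $s=\rho\pi/G$, so that $\epsilon=sg$. The distance to $\Gamma$ is comparable to $\|g\|$, and $g$ is within $O(\|g\|^2)$ of the range of $H$. While $\|g\|=O(\bar\rho)$, Taylor expansion gives
$$g^+=g-\eta\pi H(I+sH)g+O\big(\bar\rho\,\pi(1+s)\|g\|\big)+O(\sigma). \tag{5}$$
If $\pi s$ is below a small constant $c_2$, this implies
$$\|g^+\|\le\|g\|-c\pi(1+s)\|g\|+C\sigma. \tag{6}$$
Otherwise $\|g\|\le\rho/s\le\pi\rho/c_2$, and so $\|g^+\|\le C(\pi\rho+\sigma)$. By induction, a class started on $\Gamma$ always satisfies
$$\|g\|\le C(\pi\rho+\sigma/\pi). \tag{7}$$

**Part (2).** By (7), both $w$ and $w+\epsilon$ are within $O(\rho_{\rm head}+\sigma)$ of the projection of $w$ onto $\Gamma$. The tangential part of $\nabla\ell(w+\epsilon)$ is quadratic in this distance. The projection therefore moves by $O(\rho_{\rm head}^2+\sigma)$ per step. Summing proves the claim.

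**Part (1).** In an eigenbasis of $H$, the normal coordinates of the head gradient follow (3), up to the error in (5). For an eigenvalue $\lambda$, the parameters are $a=\eta\lambda$ and $\theta=\eta\rho_{\rm head}\lambda^2/(2-a)$.

Let $A$ consist of these coordinates. Measure gradients in units of a fixed multiple of $\rho_{\rm head}$, chosen so that $1\le\theta\le C$ on $A$.

By (7), the weighted tail gradient and the tangential head gradient have size $O(c_*)$ in these units. Assign them $\theta=0$ and treat their changes as errors. The energy on $A$ is a quadratic form that depends smoothly on the projection point. Lemma 8 and (4) therefore give
$$\Phi^+\ge\Phi+D-Cc_*.$$

Choose $\gamma\in(0,1/16]$ with $a\ge8\gamma$ on $A$, and then take $c_*$ small compared with $\gamma$.

While $G<\gamma$, equation (5) at least doubles the head gradient norm before noise, and $\Phi\ge-Cc_*$. By Lemma 7, $G$ reaches $\gamma$ within $2W$ steps. At that time we still have $\Phi\ge-Cc_*$.

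Whenever $G\ge\gamma$, Lemma 8(b) shows that either $\Phi>1/8$ or $D\ge2\gamma$. So $\Phi\ge\gamma$ one step later. Since $G\ge\Phi$, the same alternative keeps $\Phi\ge\gamma$ thereafter.

Thus $G\ge c\rho_{\rm head}$ in the original units after $2W+1$ steps. The tail then has $\pi s\le Cc_*\le c_2$. By (6), each of its steps has length at most $C(\|g\|-\|g^+\|)+C\sigma$. These lengths telescope to $O(1/N)$ by (7). The first $2W+1$ steps contribute $O(W/N)$.

**Part (3).** Let $\delta$ be the tail's displacement from the critical point, and let $H$ be the Hessian there. Write $\pi=1/N$ and $\rho=\rho_{\rm tail}$.

While $\|\delta\|=O(\pi\rho)$, bound (7) for the head gives $G\le Cc_*\pi\rho$. So $s\ge1/(Cc_*)$ is large. Since $H$ is invertible,
$$\langle\delta,\nabla\ell(w+\epsilon)\rangle=s\|H\delta\|^2+O\big((1+\bar\rho s)\|\delta\|^2\big)\ge c\|\delta\|\|\epsilon\|,$$
and $\|\nabla\ell(w+\epsilon)\|\le C\|\epsilon\|$. The noiseless step therefore increases $\|\delta\|^2$ by at most
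$$-c\pi\|\delta\|\|\epsilon\|+C\pi^2\|\epsilon\|^2.$$
It follows that $\|\delta^+\|\le\max\{\|\delta\|,C\pi\rho\}+\sigma$. The accumulated noise is $o(\pi\rho)$, which closes the induction. ∎

### B.3 Proofs of Thm. 2, Cor. 5 and Thm. 6

Throughout this subsection, all radii are $O(\hat\rho)$. We drop the class index when possible.

Let $\hat\lambda$ be the smooth function near $\Gamma$ that equals $\lambda$ on $\Gamma$ and is constant along the flow lines of $\nabla f$. Then $\hat\lambda=\lambda+O(|f|)$. Put
$$z=\pi f\sqrt\lambda,\qquad u=z/G,\qquad a=\eta\pi\hat\lambda,\qquad\theta=\frac{\eta\rho\pi^2\hat\lambda^2}{2-a}.$$
By compactness, there is $\kappa_0>0$ such that $\lambda|_\Gamma$ has no critical value in $[\Lambda-2\kappa_0,\bar\Lambda]$. Define $V=\max\{\hat\lambda,\Lambda-\kappa_0\}$.

**Lemma 9.** *At every step:*

1. *$|f^+|\le\max\{(1-c\pi)|f|,C\pi\rho\}+C\sigma$.*
2. *Recursion (3) holds before noise with error $O(\hat\rho(\theta|u|+|z|))$, and the relative change of $\theta$ is $O(\hat\rho)$.*
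3. *$V^+\le V-c\pi\rho^2u^2\,\mathbf 1\{\hat\lambda\ge\Lambda\}+C\sigma$.*

*Proof.* Assume inductively that $|f|=O(\hat\rho)$ and $\hat\lambda<\bar\Lambda$. Parts (1) and (3) preserve these conditions over the horizon.

We have $\epsilon=\rho u\nabla f/\sqrt\lambda$, and $u$ has the sign of $f$. Hence
$$F:=f(w+\epsilon)=(f+\rho u\sqrt\lambda)(1+O(\hat\rho)),$$
$$\nabla f(w+\epsilon)=\nabla f+\frac{\rho u}{2\sqrt\lambda}\nabla\lambda+O(\rho^2u^2).$$
The noiseless step is $-\eta\pi F\nabla f(w+\epsilon)$, so
$$f^+=f-\eta\pi\lambda(f+\rho u\sqrt\lambda)(1+O(\hat\rho))+O(\sigma).$$
This proves (1). Multiplying by $\pi\sqrt{\lambda^+}=\pi\sqrt\lambda\,(1+O(\hat\rho))$ proves (2).

For (3), differentiate the identity $\langle\nabla\hat\lambda,\nabla f\rangle=0$ along $\nabla f$. This gives $\nabla^2\hat\lambda[\nabla f,\nabla f]=-\frac12\langle\nabla\hat\lambda,\nabla\lambda\rangle$. Taylor expansion now yields
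$$\hat\lambda^+-\hat\lambda=-\Big(\frac{\eta\pi\rho Fu}{2\sqrt\lambda}+\frac{\eta^2\pi^2F^2}{4}\Big)\Big(\langle\nabla\hat\lambda,\nabla\lambda\rangle+O(\hat\rho)\Big)+O(\sigma).$$
The first bracket is at least $c\pi\rho^2u^2$. On $\Gamma$, the inner product is the squared norm of the tangential gradient of $\lambda$. So the second bracket is at least $c$ when $\hat\lambda\ge\Lambda-2\kappa_0$. Below that level, one step cannot change $V$. ∎

**Lemma 10.** *Consider one group during one stage, and a subset $P$ of that group. Suppose that, for every $k\in P$, the value of $\theta_k$ at $\hat\lambda_k=\Lambda_k$ is the same number $\theta_*\ge N^{-3}$. Suppose the other members have $\rho_k\pi_k^2=O(\hat\rho\theta_*)$. After*
$$O\Big(N\log N+\frac{W}{\min_{k\in P}\pi_k\rho_k^2}\Big)$$
*steps, every $k\in P$ has $\lambda_k\le(1+\xi)\Lambda_k$. It keeps this bound in later stages.*

*Proof.* Use units in which $\theta_*=1$, and take $A=P$. On $P$ we have $c\le\theta_k\le C$. By Lemma 9(1), after $O(N\log N)$ steps we have $|z_k|\le C$ on $P$ and $|z_k|=O(\hat\rho)$ off $P$. From then on $\Phi$ is bounded, and
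$$\Phi^+\ge\Phi+B+D-O(\hat\rho). \tag{8}$$

Fix a small constant $\kappa$ and then a large constant $C'$. We claim that no interval of $C'W$ steps can satisfy both of the following conditions throughout:

- a fixed class $j\in P$ has $\hat\lambda_j\ge(1+\xi/2)\Lambda_j$;
- the classes in $P$ with $\hat\lambda_k\ge\Lambda_k$ have $\sum u_k^2\le\kappa$.

Suppose such an interval exists. Since $W\hat\rho=o(1)$, inequality (8) bounds the sum of $B+D$ over it by $C+o(1)$. For $C'$ large, it therefore contains $3W$ consecutive steps with $B+D\le\kappa$.

On these steps, the definition of $B$ gives
$$G^+=B+\sum_Pu_k^2(2\theta_k-G)-\sum_Pa_ku_k^2(\theta_k-G)+o(1).$$
The last sum is $O(\sqrt D)$ by Cauchy–Schwarz. Classes below their targets have $\theta_k\le1$. Also $G\sum_{k\notin P}u_k^2=o(1)$. Thus, for small $\kappa$,
$$G_t+G_{t+1}\le2+C\sqrt\kappa+o(1)\le2+\xi. \tag{9}$$

Class $j$ has $\theta_j\ge1+\xi$, and $a_j$ stays within $o(1)$ of its initial value $a$ on the interval. Put $r_t=(2+3\xi/2-G_t)/G_t$. By Lemma 9(2) and the weighted AM–GM inequality, the noiseless step multiplies $|z_j|$ by at least
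$$(1-a/2)r_t+a/2\ge r_t^{1-a/2}.$$
By (9), $r_t\ge\xi/6$ and
$$r_tr_{t+1}\ge\frac{(G_{t+1}+\xi/2)(G_t+\xi/2)}{G_tG_{t+1}}\ge(1+\xi/6)^2 .$$
This contradicts Lemma 7 and proves the claim.

As long as some class in $P$ has never fallen below $(1+\xi/2)\Lambda_j$, every $C'W$ steps therefore include a step at which the second condition fails. By Lemma 9(3), that step lowers $\sum_PV_k$ by at least $c\kappa\min_P\pi_k\rho_k^2$, up to noise. This sum is bounded, and noise raises it by only $o(1)$ over the horizon. The time bound follows.

Lemma 9(3) also preserves each sharpness bound up to $o(1)$, and $\lambda_k=\hat\lambda_k+o(1)$. ∎

**Proof of Thm. 2.** The radii (2) are $O(\hat\rho)$ and give $\theta_*=\hat\rho(\min_P\pi_k)^2$. Moreover,
$$\min_{k\in P}\pi_k\rho_k^2\ge c\hat\rho^2\frac{(\min_P\pi_k)^4}{(\max_P\pi_k)^3}\ge\frac{c\hat\rho^2}{T_R}.$$
Apply Lemma 10 to each band. At most $K$ stages are used, and $T_R\ge N$. Residuals remain $o(1)$ by Lemma 9(1). ∎

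**Proof of Cor. 5.** Each class must move a fixed distance, so the lower bound follows from Thm. 1.

For the upper bound, apply Lemma 10 with $P=\{\text{head}\}$ in the first stage. There the tail has $\rho\pi^2=\hat\rho/N^2$, which meets the hypothesis. Then apply it with $P=\{\text{tail}\}$ in the second stage. ∎

**Proof of Thm. 6.** Multiply $z_k$ and $\theta_k$ by $\nu_k$, and put $G=\|\nabla\mathcal L_\nu\|$. Then $\epsilon_k=\hat\rho u_k\nabla f_k/\sqrt{\lambda_k}$ as before, so the proofs of Lemmas 9 and 10 apply. The noise in $z_k$ grows by at most a factor $O(N^2)$ and remains negligible.

Every class has $\theta_k=\eta\hat\rho$ at its target. Take $P$ to be all classes, and note that $\min_k\pi_k\hat\rho^2=\hat\rho^2/N$. ∎

### B.4 Proof of Thm. 3

**Step 1: the dynamics.** Write $h=1+p^2$, so that $\nabla\ell=(hx,px^2)$. Put
$$\omega=\sqrt{1+p^2x^2/h^2},\quad z=\pi h\omega x,\quad u=z/G,\quad a=\eta\pi h,\quad\theta=\frac{\eta\rho\pi^2h^2}{2-a}.$$
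The perturbed point is $\tilde x=x+\rho u/\omega$ and $\tilde p=p\,(1+\rho ux/(h\omega))$. The update is
$$x^+=x-\eta\pi h(\tilde p)\tilde x+O(\sigma),\qquad p^+=p-\eta\pi\tilde p\,\tilde x^2+O(\sigma).$$
Since $x$ and $u$ have the same sign, induction gives $|p|\le1+o(1)$, $|\tilde x|\le C\bar\rho$, and
$$|x^+|\le\max\{(1-\eta\pi)|x|,C\pi\rho\}+\sigma. \tag{10}$$

Call $d=\pi\tilde x^2$ the *work* of a step. We have $|p^+-p|\le d+\sigma$. A balanced point has $1+p^2\le1.65$, so every class needs total work at least $0.18$. By (10), any $n$ steps within one stage satisfy
$$\sum d\le C(\bar\rho^2+n\pi\rho^2)+o(1). \tag{11}$$

Work also controls the error in (3). Indeed, $h(\tilde p)-h=O(|x||\tilde x|)$, and both $h$ and $\omega$ change by $O(d+\sigma)$ per step. Multiplying the equation for $x^+$ by $\pi h^+\omega^+$ gives (3) with
$$|e|\le Cd\,(|z|+\theta|u|)+C\sigma,\qquad|\delta|\le C(d+\sigma), \tag{12}$$
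in the notation of (4).

**Step 2: the leading classes.** Fix a stage and a group, and suppose the whole run has length $T\le N^4$. We choose constants in this order: $\gamma$ small, $M$ large, and $\bar\rho$ small. Constants written $C_M$ may depend on $M$.

Put $\tau_k=\rho_k\pi_k^2$. If every $\tau_k$ in the group is at most $N^{-5}$, then (11) bounds the work of each of its classes by $C\bar\rho^2+o(1)$. Assume from now on that this is not the case.

Sort the group by decreasing $\tau_k$. Let $A$ be the shortest nonempty initial segment that is followed by a drop of at least a factor $M$, or the whole group if there is no such drop. Measure $z$ and $\theta$ in units of $\frac\eta2\min_A\tau_k$. Then
$$1\le\theta_k\le6M^K\ \text{ on }A,\qquad\theta_k\le6/M\ \text{ off }A .$$
Let $i$ be the rarest class in $A$. Every class in the group has $\tau_k\le M^K\tau_i$, and hence
$$\pi_k\rho_k^2=\tau_k^2/\pi_k^3\le C_M\,\pi_i^4/\pi_k^3. \tag{13}$$
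The exponents $\beta_k$ are distinct. Using (13) for classes more frequent than $i$, and $\rho_k\le1$ for rarer ones, gives
$$\pi_k\rho_k^2\le C_MN^{-c}\pi_i\qquad(k\ne i). \tag{14}$$

**Step 3: the denominator stays large.** We show that $G\ge\gamma$ throughout the stage, except in one interval of at most $C_MW/\pi_i$ steps.

Let $t_1$ be the first time in the stage with $G<\gamma$. If there is none, the claim holds. After $t_1$, inequality (10) gives $|z_k|\le C(\gamma+\theta_k)$. For $\gamma\le1/16$ small enough and $M$ large enough, it follows that
$$\sum_{k\notin A}|z_k|\le\frac1{32},\qquad G\le C_M,\qquad|\Phi|\le C_M .$$

By (4) and (12), class $k$ contributes at most $C_Md_k$ to the error in $\Phi$ at each step. Noise contributes $o(1)$ in total. In the original units $G\le C_M\rho_i\pi_i^2$, so $|x_i|\le C_M\pi_i\rho_i|u_i|$. Therefore
$$d_i\le C_M\bar\rho^2\pi_iu_i^2 .$$

Consider a step that starts with $\Phi\le1/8$.

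- If $G\ge1/4$, Lemma 8(b) gives $D\ge c\pi_i$.
- If $G<1/4$, the definition of $D$ gives $D\ge c\pi_iu_i^2$. The noiseless step also at least doubles $|z_i|$.

In both cases the error from class $i$ is at most $D/2$, provided $\bar\rho$ is small. By Lemma 7, the second case cannot occur $2W$ times in a row.

Bound the errors from the other classes by (11) and (14). Over $n$ consecutive steps that start with $\Phi\le1/8$, the potential increases by at least
$$c\pi_i\Big\lfloor\frac{n}{2W}\Big\rfloor-C_MnN^{-c}\pi_i-C_M\bar\rho^2-o(1).$$
Since $WN^{-c}=o(1)$ and $\Phi$ is bounded, such an interval has length at most $C_MW/\pi_i$. The potential falls by at most $C_M\bar\rho^2+o(1)$ during it. A single step starting above $1/8$ also lowers $\Phi$ by at most this amount.

Thus $\Phi$ exceeds $1/8$ within $C_MW/\pi_i$ steps of $t_1$. For small $\bar\rho$, it then stays above $1/16$. The claim follows from $G\ge\Phi$.

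**Step 4: rarer classes do almost no work.** Let $j$ be a class in the group that is rarer than $i$, so $j\notin A$. By (11) and (14), its work in the exceptional interval is at most $C\bar\rho^2+o(1)$.

Outside that interval, $\theta_j/G\le6/(M\gamma)$. For $M$ large, the noiseless step therefore multiplies $x_j$ by a number in $[0,1]$. Consequently,
$$\eta\pi_j|\tilde x_j|\le|x_j|-|x_j^+|+\sigma .$$
Multiply by the bound $|\tilde x_j|\le C\bar\rho$ and telescope over the two remaining intervals. The total work of $j$ in the stage is at most $C\bar\rho^2+o(1)$.

**Step 5: counting stages and groups.** Suppose the iterate at time $T$ is balanced. Assign each class to a stage in which its work is at least $0.18/S$, together with its group in that stage. This partitions the classes into at most $mS$ bands.

Take $\bar\rho$ so small that all the terms $C\bar\rho^2$ above are less than $0.09/S$. For each band $P$, the corresponding group then has a class $i$ as in Step 2. Step 4 gives $\min_P\pi_k\ge\pi_i$. By (11) and (13), every $k\in P$ satisfies $T\ge c\,\pi_k^3/\pi_i^4$. Hence
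$$T\ge c\,\frac{(\max_P\pi_k)^3}{(\min_P\pi_k)^4}$$
for every band, and so $T\ge c\,T_{mS}(\pi)$.

The argument is pathwise on the event of Lemma 7, whose proof uses only conditional probabilities. It therefore covers adaptive schedules. ∎

### B.5 Proof of Cor. 4

Put $b_s=\alpha_R(1-(3/4)^s)$. Then $b_0=0$, $b_R=1$ and $4b_s-3b_{s-1}=\alpha_R$. Cutting the frequencies at the values $N^{-b_s}$ gives $T_R\le N^{\alpha_R}$.

If the frequencies are exactly $N^{-b_0},\dots,N^{-b_R}$, some band contains two classes. Its cost is at least $N^{\alpha_R}$, so equality holds.

For the exponential profile, let $\Delta=1/(K-1)$ and write $T_R=N^e$. Select bands of an optimal partition successively. Start with the band containing exponent $0$, and then always take the band containing the smallest exponent beyond those already reached. The largest exponent $b'_s$ reached after $s$ selections satisfies
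$$4b'_s\le e+3\Delta+3b'_{s-1},\qquad b'_0=0.$$
It reaches $1$ within $R$ selections. Therefore $1\le(e+3\Delta)(1-(3/4)^R)$, which gives $e\ge\alpha_R-3\Delta$. ∎
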